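# Reset-Free Reinforcement Learning at the Minimax Rate with Polylogarithmically Many Resets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In reset-free reinforcement learning (RL), an agent must learn a task while rarely needing outside rescue. For linear Markov decision processes of dimension $d$ and horizon $H$, Nguyen and Cheng (2023) bound both the regret and the number of resets in $K$ episodes by $\tilde O((B+1)\sqrt{d^3H^4K})$. They assume that a Lagrange multiplier function is linear in known features with norm at most $B$. We give a reduction that needs no such multiplier. It fixes one very large penalty and estimates the positive and negative parts of the penalized value separately. The resulting polynomial-time algorithm has regret $\tilde O(d\sqrt{H^3K}+d^3H^3(d+H))$ and incurs $\mathrm{poly}(d,H)\log^2K$ resets. The leading regret term is optimal up to logarithms even without constraints. The guarantee extends to initial states from which a reset cannot be avoided.

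## 1 Introduction

A robot that learns by trial and error can make two kinds of mistakes. It can perform its task badly, which costs some reward. It can also fall over or push an object out of reach, and then a person has to intervene. The second kind is far more expensive, and reset-free RL aims to make it rare.

Nguyen and Cheng (2023) gave the first guarantees for this problem. They reduce it to a game between a policy and a state-dependent Lagrange multiplier. For linear Markov decision processes (MDPs), they obtain $\tilde O((B+1)\sqrt{d^3H^4K})$ regret and resets. This leaves three gaps. The resets grow as $\sqrt K$. The regret exceeds the unconstrained minimax rate $d\sqrt{H^3K}$ by a factor $(B+1)\sqrt{dH}$. Finally, the multiplier must be linear in known features with a known norm bound $B$, although a finite $B$ need not exist.

The first two gaps are hard to close together. To keep resets polylogarithmic, the learner must distinguish risks of order $\mathrm{polylog}(K)/K$. At that scale, $K$ episodes leave a substantial relative error, so the learner's values do not approach a fixed target at the usual rate $K^{-1/2}$. The standard route to the minimax rate relies on exactly that convergence.

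In this work we close all three gaps. We charge a fixed penalty, nearly linear in $K$, for each reset, and we split the penalized value by sign. The positive part stays bounded, and only its estimation error enters the regret. The negative part is large, but it can be learned quickly because resets are rare. We then prove a second-moment bound showing that coarse knowledge of the penalized value suffices to estimate its positive part at the optimal rate. With $\iota=\log(4dHK/\delta)$ and $K$ large enough that the regret bound is not vacuous, our algorithm achieves

$$
\text{Regret}(K)=O\big(d\sqrt{H^3K\iota^3}+d^3H^3(d+H)\iota^3\big),\qquad \text{Resets}(K)=O\big(d^4H^3(d+H)\iota^2\big)
$$

with probability $1-\delta$ in the setting of Nguyen and Cheng, with no assumption on multipliers.

## 2 Related Work

Practical approaches to reset-free RL include learning a recovery policy (Eysenbach et al., 2018) and learning several tasks that reset one another (Gupta et al., 2021). We use the formal model of Nguyen and Cheng (2023), including their view of it as a sequence of constrained MDPs (CMDPs) with cost threshold zero.

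For linear CMDPs, Ghosh et al. (2022) obtain $\sqrt K$ regret and violation under Slater's condition, which fails at threshold zero. Amani et al. (2021) and Kitamura et al. (2025) avoid violations altogether, given known safe actions or a known strictly safe policy. Ghosh et al. (2024) and Zhou (2026) dispense with Slater's condition by searching over large prices in each episode. The latter is the closest recent result. It bounds regret and violation, without cancellation between episodes, by $\tilde O(d^{5/2}H^2\sqrt K)$ in polynomial time. It treats a fixed initial state, but allows general thresholds and a weaker normalization than ours. These price searches already keep the price from multiplying the estimation error, by evaluating the reward and cost of a softmax policy separately. We split by sign instead, which gives a monotone sequence of estimates above a fixed target.

Without constraints, Jin et al. (2020) obtain regret $\tilde O(\sqrt{d^3H^4K})$, and Zhou et al. (2021) prove the lower bound $\Omega(d\sqrt{H^3K})$. Agarwal et al. (2023) and He et al. (2023) attain this rate. The additive term $d^7H^8$ of He et al. was reduced to $d^5H^4$ by Zhao et al. (2026). From He et al. we take monotone optimistic values with rare updates, an auxiliary pessimistic value, and the decomposition of the noise around the optimal value, which goes back to Azar et al. (2017). Regression weights that depend on both variance and uncertainty come from Zhou and Gu (2022).

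Our treatment of risk is related to first-order regret bounds. Wagenmaker et al. (2022) use value estimates to weight regressions, and Wang et al. (2023) obtain logarithmic regret when the optimal cost is zero. Both study a single objective.

Our contributions are the following.

1. We reduce reset-free RL in any MDP to two estimation problems. The error of the risk estimator does not appear in the regret bound.
2. For linear MDPs, we obtain minimax-rate regret together with $\mathrm{poly}(d,H)\log^2K$ resets, in polynomial time. To our knowledge, this is the first such guarantee.
3. We remove the assumptions on the multiplier and on the feasibility of initial states, and we allow no cancellation of regret between episodes.

## 3 Preliminary

**Problem Setup and Notation.** Consider an MDP $(\mathcal S,\mathcal A,P,r,H)$ with finite $\mathcal A$, unknown transitions $P_h$, and unknown deterministic rewards $r_h\in[0,1]$. An unknown set $\mathcal S_{reset}$ defines the cost $c_h(s,a)=\mathbf 1[s\in\mathcal S_{reset}]$. As in Nguyen and Cheng (2023), a reset state is followed by a fictitious absorbing state with zero reward and cost. Hence the total cost of every trajectory is at most one.

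In episode $k\in[K]$, the agent starts at $s_1^k$, runs a Markovian policy $\pi^k$, and observes the states, rewards and costs on its trajectory. The state $s_1^k$ may depend arbitrarily on the past. This covers both continuing from the previous episode and being reset.

We write $V^\pi_{r,h}$ and $V^\pi_{c,h}$ for the reward and cost values of $\pi$. The mean and variance of $f(s')$ under $s'\sim P_h(\cdot|s,a)$ are $P_hf(s,a)$ and $\mathbb V_hf(s,a)$. The symbol $\mathbb E_k$ denotes expectation over the trajectory of episode $k$, given the past and $s_1^k$. Inside such expectations, functions are evaluated at the visited state or state-action pair. Finally, $[x]_+=\max\{x,0\}$, and $\lesssim$ and $O(\cdot)$ hide absolute constants.

**Objective.** Let $V_c^*(s)=\min_\pi V^\pi_{c,1}(s)$, and call $s$ *feasible* if $V_c^*(s)=0$. For feasible $s$, let $V_r^*(s)=\sup\{V^\pi_{r,1}(s):V^\pi_{c,1}(s)=0\}$. We study

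$$
\text{Regret}_+(K)=\sum_{k:\ s_1^k\text{ feasible}}\big[V_r^*(s_1^k)-V^{\pi^k}_{r,1}(s_1^k)\big]_+,\qquad
\text{Resets}(K)=\sum_{k=1}^KV^{\pi^k}_{c,1}(s_1^k).
$$

Every algorithm has $\text{Resets}(K)\ge N^*:=\sum_kV_c^*(s_1^k)$. Nguyen and Cheng assume that all initial states are feasible. In that case $N^*=0$, and their $\text{Regret}(K)$, a signed sum against the best policy that never resets, is at most $\text{Regret}_+(K)$.

## 4 A Sign-Splitting Reduction for Reset-Free RL

We first replace the constrained problems by one unconstrained MDP. We then show how to learn this MDP so that its large scale does not enter the regret. This section does not use linearity.

### 4.1 Reset-free RL as a Single Penalized MDP

Put $\bar r_h=r_h/H$ and fix a penalty $\lambda\ge1$. The optimal values for the reward $\bar r_h-\lambda c_h$ satisfy

$$
Q_h^*=\bar r_h-\lambda c_h+P_hW^*_{h+1},\qquad W_h^*=\max_aQ_h^*(\cdot,a),\qquad W^*_{H+1}=0 .
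$$

To see how large $\lambda$ should be, consider a state with two actions. One earns nothing and is safe. The other earns reward $1$ and causes a reset with probability $\epsilon$. An exact Lagrange multiplier must be at least $1/\epsilon$, so the multiplier function is unbounded if $\epsilon$ approaches zero across states. Also, for $\epsilon=1/(2H\lambda)$, the optimal penalized policy incurs $K/(2H\lambda)$ resets. Thus $\lambda$ must be nearly linear in $K$, and regret bounds proportional to the range of $W^*$ are vacuous.

We therefore write $W_h^*=U_h^*-\lambda Z_h^*$, where $U_h^*=[W_h^*]_+$ is the *gain* and $Z_h^*=[-W_h^*]_+/\lambda$ is the *risk*.

**Lemma 4.1.** *The functions $\bar r_h+P_hU^*_{h+1}$ and $c_h+P_hZ^*_{h+1}$ take values in $[0,1]$, so $Q_h^*\in[-\lambda,1]$. Moreover $Z_1^*\le V_c^*$, and $U_1^*(s)\ge V_r^*(s)/H$ for feasible $s$.*

### 4.2 Reduction to Two Estimation Problems

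In episode $k$, a gain estimator supplies $R_h^k:\mathcal S\times\mathcal A\to[0,1]$ and a risk estimator supplies $C_h^k:\mathcal S\times\mathcal A\to[0,1]$. Starting from $Q_h^0=1$, set

$$
Q_h^k=\min\big\{R_h^k-\lambda C_h^k,\ [Q_h^{k-1}]_+\big\},\quad W_h^k=\max_aQ_h^k(\cdot,a),\quad U_h^k=[W_h^k]_+,\quad Z_h^k=[-W_h^k]_+/\lambda, \tag{1}
$$

with $W^k_{H+1}=U^k_{H+1}=Z^k_{H+1}=0$. The agent plays a deterministic policy $\pi^k$ that is greedy for $Q^k$.

**Definition 4.2.** The estimates are *valid* at $(k,h)$, with error functions $e_h^k,b_h^k\ge0$, if everywhere on $\mathcal S\times\mathcal A$,

$$
\bar r_h+P_hU^*_{h+1}\le R_h^k\le\bar r_h+P_hU^k_{h+1}+2e_h^k,\qquad
c_h+P_hZ^k_{h+1}-2b_h^k\le C_h^k\le c_h+P_hZ^*_{h+1}.
$$

The total errors are $\mathcal E=\sum_k\mathbb E_k\sum_he_h^k$ and $\mathcal B=\sum_k\mathbb E_k\sum_hb_h^k$.

**Theorem 4.3.** *If the estimates are valid at every $(k,h)$, then*

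$$
\text{Regret}_+(K)\le2H\mathcal E,\qquad \text{Resets}(K)\le N^*+\frac{K+2\mathcal E}{\lambda}+2\mathcal B,
$$

*and the total variance of the gain satisfies*

$$
\sum_k\mathbb E_k\sum_h\mathbb V_hU^k_{h+1}\le2K+4\mathcal E. \tag{2}
$$

Neither $\lambda$ nor $\mathcal B$ appears in the regret bound or in (2).

### 4.3 Proofs

*Proof of Lemma 4.1.* We have $U^*_{h+1}\le(H-h)/H$, which gives the first range. For every $\pi$, we have $W_h^*\ge V^\pi_{r,h}/H-\lambda V^\pi_{c,h}$. This gives the bound on $U_1^*$ and shows that $Z_h^*\le V^\pi_{c,h}$. Hence $Z_1^*\le V_c^*$ and $c_h+P_hZ^*_{h+1}\le c_h+P_hV^\pi_{c,h+1}\le1$. ∎

The next lemma shows that rule (1) makes the gain monotone, while the risk depends only on the latest estimates.

**Lemma 4.4.** *For all $k$ and $h\le H$,*

$$
U_h^k=\max_a\min_{j\le k}\,[R_h^j-\lambda C_h^j]_+(\cdot,a),\qquad Z_h^k=\min_a\,[C_h^k-R_h^k/\lambda]_+(\cdot,a). \tag{3}
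$$

*If the estimates are valid at $(j,h)$ for all $j\le k$, then $W_h^k\ge W_h^*$. In that case $Z_h^k\le Z_h^*$, and $U_h^*\le U_h^k\le U_h^j$ for $j\le k$.*

*Proof.* By (1), $[Q_h^k]_+=\min\{[R_h^k-\lambda C_h^k]_+,[Q_h^{k-1}]_+\}$ and $[-Q_h^k]_+=[\lambda C_h^k-R_h^k]_+$. This gives (3). Validity implies $R_h^j-\lambda C_h^j\ge Q_h^*$, so $Q_h^k\ge Q_h^*$ by induction on $k$. ∎

*Proof of Theorem 4.3.* Let $a=\pi_h^k(s)$. Since $Q_h^k\le R_h^k-\lambda C_h^k$ and $R_h^k,C_h^k\ge0$, validity gives

$$
U_h^k(s)\le(\bar r_h+P_hU^k_{h+1}+2e_h^k)(s,a), \tag{4}
$$

$$
W_h^k(s)\le(\bar r_h-\lambda c_h+P_hW^k_{h+1}+2e_h^k+2\lambda b_h^k)(s,a). \tag{5}
$$

For feasible $s_1^k$, unrolling (4) and using Lemmas 4.1 and 4.4 yields

$$
V_r^*(s_1^k)/H\le U_1^k(s_1^k)\le V^{\pi^k}_{r,1}(s_1^k)/H+2\,\mathbb E_k\textstyle\sum_he_h^k .
$$

For any $s_1^k$, unrolling (5) yields

$$
-\lambda V_c^*(s_1^k)\le W_1^k(s_1^k)\le1-\lambda V^{\pi^k}_{c,1}(s_1^k)+2\,\mathbb E_k\textstyle\sum_h(e_h^k+\lambda b_h^k).
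$$

Summing over $k$ proves the first two claims. Finally, $U_h^k\in[0,1]$ and $U^k_{H+1}=0$. Shifting the index and applying (4),

$$
\mathbb E_k\sum_h\mathbb V_hU^k_{h+1}\le\mathbb E_k\sum_h\big((U_h^k)^2-(P_hU^k_{h+1})^2\big)\le2\,\mathbb E_k\sum_h(\bar r_h+2e_h^k).
$$

This proves (2). ∎

## 5 Reset-Free Learning for Linear MDP

We now construct the two estimators. The only structural assumption is the linear model used by Nguyen and Cheng (2023), with the usual normalization of the measures written out.

**Assumption 5.1.** There is a known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|_2\le1$ such that $P_h(\cdot|s,a)=\langle\phi(s,a),\mu_h(\cdot)\rangle$, $r_h=\langle\phi,\omega_{r,h}\rangle$ and $c_h=\langle\phi,\omega_{c,h}\rangle$. The unknown parameters satisfy $\|\omega_{r,h}\|_2,\|\omega_{c,h}\|_2\le\sqrt d$ and $\|\int f\,d\mu_h\|_2\le\sqrt d\,\|f\|_\infty$ for bounded measurable $f$.

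For $\delta\in(0,1)$, define $\iota=\log(4dHK/\delta)$, $\rho=d(d+H)$, and

$$
M_0=d^3H^2\iota^2,\qquad M_1=\rho HM_0=d^4H^3(d+H)\iota^2,\qquad K_0=\rho\,d^2H^2\iota^3=d^3H^2(d+H)\iota^3 .
$$

### 5.1 Algorithm

The algorithm takes a reset budget $M\ge M_0$. For a sufficiently large absolute constant $\kappa$, it sets

$$
\lambda=\max\{1,K/M\},\qquad\alpha=\kappa\sqrt d\,\iota,\qquad\beta=\kappa d\sqrt\iota .
$$

**Two regressions.** Let $x_h^i=(s_h^i,a_h^i)$ and $\phi_h^i=\phi(x_h^i)$. Gain and risk are fitted on the same data with different weights $v$ and $u$, which are specified below:

$$
\Sigma_h^k=I+\sum_{i<k}\frac{\phi_h^i\phi_h^{i\top}}{v_h^i(x_h^i)},\qquad
\Lambda_h^k=I+\sum_{i<k}\frac{\phi_h^i\phi_h^{i\top}}{u_h^i(x_h^i)} .
$$

For a target $y(x,s')$, the first regression at $(k,h)$ returns the function

$$
\widehat E^\Sigma[y]=\phi^\top(\Sigma_h^k)^{-1}\sum_{i<k}\frac{\phi_h^i\,y(x_h^i,s^i_{h+1})}{v_h^i(x_h^i)} .
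$$

The second, $\widehat E^\Lambda[y]$, uses $\Lambda$ and $u$ in place of $\Sigma$ and $v$. In a target, functions with index $h+1$ are evaluated at $s'$.

**Rare updates.** Each of the $2H$ matrices has a stored copy, initially $I$. At the start of an episode, a copy is replaced by the current matrix if the current determinant exceeds twice that of the copy. Call the resulting copies $\bar\Sigma_h^k$ and $\bar\Lambda_h^k$. Episode $k$ is an *update episode* if $k=1$ or some copy was replaced. The bonuses are

$$
e_h^k=\alpha\|\phi\|_{(\bar\Sigma_h^k)^{-1}},\qquad b_h^k=\beta\|\phi\|_{(\bar\Lambda_h^k)^{-1}},
$$

where $\|z\|_A=\sqrt{z^\top Az}$. They are nonincreasing in $k$ and constant between updates.

**A pessimistic value.** The weights require a lower bound on $W^*$, which we store as an upper bound on a loss. Put

$$
\ell_h=c_h-\bar r_h/\lambda,\qquad G_h^*=(1-Q_h^*)/\lambda,\qquad J_h^*=(1-W_h^*)/\lambda .
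$$

Then $G_h^*=\ell_h+P_hJ^*_{h+1}\in[0,2]$, $J_h^*=\min_aG_h^*(\cdot,a)$ and $J^*_{H+1}=1/\lambda$. Below, $\mathrm{clip}_m$ denotes projection onto $[0,m]$.

**Algorithm 1 (Sign-split value iteration).** For $k=1,\dots,K$:

1. Refresh the stored copies. If $k$ is not an update episode, keep all functions from episode $k-1$.
2. If $k$ is an update episode, set $J^k_{H+1}=1/\lambda$ and $\Delta^k_{H+1}=0$. For $h=H,\dots,1$, compute
$$
\begin{aligned}
R_h^k&=\mathrm{clip}_1\big(\widehat E^\Sigma[\bar r_h+U^k_{h+1}]+e_h^k\big),\\
C_h^k&=\mathrm{clip}_1\big(\widehat E^\Lambda[c_h+Z^k_{h+1}]-b_h^k\big),\\
G_h^k&=\mathrm{clip}_2\big(\widehat E^\Lambda[\ell_h+J^k_{h+1}]+2b_h^k\big),\\
T_h^k&=\Big[\widehat E^\Sigma\big[(U^k_{h+1})^2+\rho(\Delta^k_{h+1})^2\big]-\big(\mathrm{clip}_1\widehat E^\Sigma[U^k_{h+1}]\big)^2\Big]_+ ,
\end{aligned}
$$
define $Q_h^k,W_h^k,U_h^k,Z_h^k$ by (1), and set
$$
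J_h^k=\min_aG_h^k(\cdot,a),\qquad\Delta_h^k=U_h^k-[1-\lambda J_h^k]_+,
$$
$$
u_h^k=G_h^k+b_h^k+1/\lambda,\qquad v_h^k=T_h^k+5\rho\,e_h^k+1/K .
$$
3. Run the greedy policy $\pi^k$ from $s_1^k$ and store the trajectory.

Step 1 agrees with (1), since repeating the same $R$ and $C$ leaves $Q$ unchanged. The function $\Delta_h^k$ is the width of a confidence interval for $U_h^*$.

### 5.2 Analysis

**Theorem 5.2.** *Under Assumption 5.1, let $M\ge M_0$ and $K\ge K_0$. For any adaptive sequence of initial states, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$
\text{Regret}_+(K)\lesssim d\sqrt{H^3K\iota^3\,(1+M_1/M)}+HK_0,\qquad
\text{Resets}(K)\le N^*+O\big(M+\sqrt{M_0N^*}\big).
$$

*It changes its policy $O(dH\iota)$ times and uses $K|\mathcal A|\,\mathrm{poly}(d,H,\iota)$ arithmetic operations.*

For $K<K_0$, every algorithm has regret at most $HK_0$ and at most $K_0$ resets. Taking $M=M_1$ gives the result announced in the introduction.

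**Corollary 5.3.** *If, in addition, all initial states are feasible and $M=M_1$, then with probability at least $1-\delta$,*

$$
\text{Regret}_+(K)\lesssim d\sqrt{H^3K\iota^3}+d^3H^3(d+H)\iota^3,\qquad\text{Resets}(K)\lesssim d^4H^3(d+H)\iota^2 .
$$

The first regret term dominates once $K\ge d^4H^3(d+H)^2\iota^3$, and it is optimal up to logarithms. Indeed, for $d,H$ above absolute constants and $K$ sufficiently large, every algorithm has expected regret $\Omega(d\sqrt{H^3K})$ on some linear MDP (Zhou et al., 2021, Remark 23). Such an MDP is a reset-free problem with $\mathcal S_{reset}=\emptyset$. To make each episode begin where the previous one ended, append a deterministic return to the initial state. This transition is linear because $\langle\phi,\mu_1(\mathcal S)\rangle=1$.

The proof uses three lemmas. The first two are proved in the Appendix.

**Lemma 5.4 (Confidence).** *With probability at least $1-3\delta/4$, for all $(k,h)$ the estimates are valid, and*

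$$
J_h^k\ge J_h^*,\qquad G_h^k\le\ell_h+P_hJ^k_{h+1}+3b_h^k,\qquad
v_h^k\le\mathbb V_hU^k_{h+1}+\rho P_h(\Delta^k_{h+1})^2+9\rho\,e_h^k+1/K .
$$

**Lemma 5.5 (Potentials).** *With probability at least $1-\delta/4$,*

$$
\sum_k\mathbb E_k\sum_h\frac{(e_h^k)^2}{v_h^k}\lesssim d^2H\iota^3,\qquad
\sum_k\mathbb E_k\sum_h\frac{(b_h^k)^2}{u_h^k}\lesssim\frac{M_0}{H}.
$$

The third lemma is the main step. It bounds the *square* of the width by a quantity that is only *linear* in $\lambda$. Fix an episode and omit the index $k$. Let $\mathbb E_{h,s}$ denote expectation under its policy $\pi$, started from $s$ at step $h$, with all estimates held fixed. Define

$$
\mathsf e_h(s)=\mathbb E_{h,s}\sum_{t\ge h}e_t,\qquad
\mathsf b_h(s)=\lambda\,\mathbb E_{h,s}\sum_{t\ge h}b_t,\qquad
\mathsf y_h(s)=\lambda H\,\mathbb E_{h,s}\sum_{t\ge h}\frac{b_t^2}{u_t}.
$$

**Lemma 5.6 (Width).** *On the event of Lemma 5.4, in every episode and at every step and state,*

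$$
\mathsf b_h\le7\mathsf y_h+\mathsf e_h+\sqrt{\mathsf y_h(3+\lambda Z_h)},\qquad\Delta_h^2\le14\,\mathsf e_h+145\,\mathsf y_h .
$$

*Proof.* Let $g_t(s)=W_t(s)-1+\lambda G_t(s,\pi_t(s))$ and $g_{H+1}=0$. Since $1-\lambda J_t\le W_t^*\le W_t$, we have

$$
0\le\Delta_t\le W_t-1+\lambda J_t\le g_t .
$$

Add (5) to $\lambda$ times the upper bound on $G_t$. The rewards and costs cancel, so at the action $\pi_t(s)$,

$$
g_t\le P_t(W_{t+1}-1+\lambda J_{t+1})+2e_t+5\lambda b_t\le P_tg_{t+1}+2e_t+5\lambda b_t. \tag{6}
$$

Fix $(h,s)$, and write $\mathsf e,\mathsf b,\mathsf y,Z,\Delta$ for the values there. For $h\le t\le H$, unrolling (5) up to step $t$ and (6) from step $t$ gives

$$
\mathbb E_{h,s}[-W_t]\le\lambda Z+1+\mathbb E_{h,s}\sum_{h\le j<t}(2e_j+2\lambda b_j),\qquad
\mathbb E_{h,s}[g_t]\le\mathbb E_{h,s}\sum_{j\ge t}(2e_j+5\lambda b_j).
$$

Along the trajectory, $\lambda u_t=2-W_t+g_t+\lambda b_t$. Hence $\mathbb E_{h,s}[\lambda u_t]\le3+\lambda Z+2\mathsf e+6\mathsf b$. By Cauchy–Schwarz,

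$$
\mathsf b^2\le\Big(\lambda\,\mathbb E_{h,s}\sum_{t\ge h}\frac{b_t^2}{u_t}\Big)\Big(\mathbb E_{h,s}\sum_{t\ge h}\lambda u_t\Big)\le\mathsf y\,(3+\lambda Z+2\mathsf e+6\mathsf b).
$$

Thus $\mathsf b\le6\mathsf y+\sqrt{\mathsf y(3+\lambda Z+2\mathsf e)}$. The first claim follows from $\sqrt{2\mathsf y\mathsf e}\le\mathsf y+\mathsf e$.

For the second claim, note that $0\le\Delta\le U_h(s)\le1$. If $Z>0$, then $U_h(s)=0$ and so $\Delta=0$. If $Z=0$, then (6) and the first claim give

$$
\Delta\le2\mathsf e+5\mathsf b\le7\mathsf e+35\mathsf y+5\sqrt{3\mathsf y}.
$$

Multiplying by $\Delta\le1$ yields $\Delta^2\le7\mathsf e+35\mathsf y+\tfrac12\Delta^2+\tfrac{75}2\mathsf y$, as required. ∎

*Proof of Theorem 5.2.* Work on the events of Lemmas 5.4 and 5.5. By definition and Lemma 5.5,

$$
\sum_k\mathsf e_1^k(s_1^k)=\mathcal E,\qquad\sum_k\mathsf b_1^k(s_1^k)=\lambda\mathcal B,\qquad\sum_k\mathsf y_1^k(s_1^k)\lesssim\lambda M_0 .
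$$

*Regret.* The tower rule gives $\mathbb E_k\mathsf e_h^k\le\mathsf e_1^k(s_1^k)$, and likewise for $\mathsf y$. Hence, by Lemma 5.6,

$$
\sum_k\mathbb E_k\sum_hP_h(\Delta^k_{h+1})^2\lesssim H\mathcal E+\lambda HM_0 .
$$

Combining this with (2) and the bound on $v_h^k$, and using $H\le K$, we get

$$
\sum_k\mathbb E_k\sum_hv_h^k\lesssim K+\lambda M_1+\rho H\mathcal E .
$$

By Cauchy–Schwarz and Lemma 5.5, $\mathcal E^2\lesssim d^2H\iota^3(K+\lambda M_1)+K_0\mathcal E$. Since $\lambda\le1+K/M$ and $d^2H\iota^3M_1=K_0M_0\le K_0^2$, it follows that

$$
\mathcal E\lesssim\sqrt{d^2H\iota^3K(1+M_1/M)}+K_0 . \tag{7}
$$

Theorem 4.3 now gives the regret bound.

*Resets.* Since $M\ge M_0$, we have $d^2H\iota^3(1+M_1/M)\le2K_0$. Together with $K\ge K_0$, (7) implies $\mathcal E\lesssim K$. Sum the first inequality of Lemma 5.6 over the initial states, and use $Z_1^k\le Z_1^*\le V_c^*$ and Cauchy–Schwarz:

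$$
\lambda\mathcal B\lesssim\lambda M_0+K+\sqrt{\lambda M_0(K+\lambda N^*)}.
$$

As $K/\lambda\le M$ and $M_0\le M$, this gives $\mathcal B\lesssim M+\sqrt{M_0N^*}$. The reset bound follows from Theorem 4.3.

*Computation.* All weights are at least $1/K$, so the determinants are at most $K^{2d}$ in episodes $k\le K$. Each copy is therefore replaced at most $3d\iota$ times, and there are $O(dH\iota)$ updates. Every function in the algorithm can be evaluated at a state from the stored vectors and matrices in $|\mathcal A|\,\mathrm{poly}(d,H,\iota)$ operations. An update needs $O(KH)$ such evaluations, and an episode needs $O(H)$. ∎

### 5.3 Other Instantiations

The budget $M$ trades regret against resets only through factors of $d$ and $H$. With feasible initial states, the choice $M=M_0$ gives $O(d^3H^2\iota^2)$ resets and regret $\tilde O(\sqrt{d^3H^4(d+H)K})$.

Besides linearity, the proofs use only that the cost is nonnegative, is observed exactly, and sums to at most one on every trajectory. Theorem 5.2 therefore applies to every linear CMDP with such a cost and threshold zero. No safe action or safe policy has to be known.

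## 6 Conclusion

In linear MDPs, an efficient learner can keep its resets polylogarithmic in $K$ and still attain the unconstrained minimax regret rate. The method uses one large penalty, splits the value by sign, and controls the second moment of the uncertainty in the positive part. We do not claim that the polynomial factor in the reset bound or the lower-order regret term is optimal. It remains open whether minimax regret forces more resets than $\mathrm{poly}(d,H)\sqrt K$ regret does. Since Theorem 4.3 holds in any MDP, another natural step is to build the two estimators for nonlinear function classes.

## A Appendix

### A.1 Proof of Lemma 5.4

Call $(k,h)$ *accurate* if the fits in use at step $h$ of episode $k$ satisfy the following everywhere on $\mathcal S\times\mathcal A$:

- the $\Sigma$-fits of $\bar r_h+U^k_{h+1}$, $U^k_{h+1}$, $(U^k_{h+1})^2$ and $(\Delta^k_{h+1})^2$ are within $e_h^k$ of the conditional means of these targets;
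- the $\Lambda$-fits of $c_h+Z^k_{h+1}$ and $\ell_h+J^k_{h+1}$ are within $b_h^k$ of their conditional means.

Between updates, accuracy is inherited from the last update episode. We first derive its consequences and then show that it holds with high probability. In this subsection, hidden constants do not depend on $\kappa\ge3$.

#### A.1.1 Consequences of accuracy

**Lemma A.1.** *Suppose $(j,t)$ is accurate for all $j\le k$ and $h\le t\le H$. Then for all $i\le j\le k$ and $h\le t\le H$:*

*(a) The estimates are valid at $(j,t)$.*

*(b) $G_t^j\le\ell_t+P_tJ^j_{t+1}+3b_t^j$ and $0\le J_t^j-J_t^*\le3(J_t^i-J_t^*)$.*

*(c) $0\le U_t^j-U_t^*\le\Delta_t^i$, $\ 0\le\Delta_t^j\le3\Delta_t^i$, and $\max\{Z_t^j,J_t^j\}\le3J_t^i$.*

*(d) $u_t^j\ge P_tJ^j_{t+1}$ and $\bar T_t^j\le v_t^j\le\bar T_t^j+9\rho\,e_t^j+1/K$, where $\bar T_t^j=\mathbb V_tU^j_{t+1}+\rho P_t(\Delta^j_{t+1})^2$.*

*Proof.* We use downward induction on $t$. At step $H+1$, we have $W^j=W^*$, $J^j=J^*$ and $\Delta^j=0$, so (c) and the second part of (b) hold there too.

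(a) By induction and Lemma 4.4, $U^j_{t+1}\ge U^*_{t+1}$ and $Z^j_{t+1}\le Z^*_{t+1}$. Accuracy then gives the four inequalities of Definition 4.2 before clipping. Both lower bounds are at most $1$ by Lemma 4.1, and both upper bounds are nonnegative. Clipping therefore preserves them.

(b) Before clipping, $G_t^j$ is at least $\ell_t+P_tJ^j_{t+1}+b_t^j\ge G_t^*$. Since $G_t^*\in[0,2]$,

$$
G_t^*\le\min\{2,\ \ell_t+P_tJ^j_{t+1}+b_t^j\}\le G_t^j\le\min\{2,\ \ell_t+P_tJ^j_{t+1}+3b_t^j\}. \tag{8}
$$

We claim that $G_t^j-G_t^*\le3(G_t^i-G_t^*)$. This is clear where $G_t^i=2$. Elsewhere, (8), the induction hypothesis and $b_t^j\le b_t^i$ give

$$
G_t^j-G_t^*\le P_t(J^j_{t+1}-J^*_{t+1})+3b_t^j\le3\big(P_t(J^i_{t+1}-J^*_{t+1})+b_t^i\big)\le3(G_t^i-G_t^*).
$$

At an action minimizing $G_t^i$, we obtain $J_t^j\le G_t^j\le3G_t^i-2G_t^*\le3J_t^i-2J_t^*$. Also $J_t^j\ge J_t^*$ by (8).

(c) Since $1-\lambda J_t^j=W_t^*-\lambda(J_t^j-J_t^*)$,

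$$
\Delta_t^j=(U_t^j-U_t^*)+\min\{U_t^*,\ \lambda(J_t^j-J_t^*)\}.
$$

Both terms are nonnegative. The first is nonincreasing in $j$ by Lemma 4.4. By (b), the second is at most three times its value at $i$. This proves the first two claims. For the last, $Z_t^j\le Z_t^*\le J_t^*\le J_t^i$, and $J_t^j\le3J_t^i$ by (b).

(d) The bound on $u_t^j$ follows from (8), $\ell_t\ge-1/\lambda$ and $J^j_{t+1}\le2$. Squaring is 2-Lipschitz on $[0,1]$, so accuracy gives $|T_t^j-\bar T_t^j|\le(1+\rho+2)e_t^j\le4\rho\,e_t^j$. The bounds on $v_t^j$ follow. ∎

#### A.1.2 A weighted Bernstein inequality

The next lemma is a variant of the self-normalized inequalities of Zhou et al. (2021) and Zhou and Gu (2022). We prove it because we need the dimension and the log covering number to enter additively.

Fix $h$, and write $x_i=x_h^i$ and $\phi_i=\phi_h^i$. Let $w_i\ge1/K$ be weights determined before $s^i_{h+1}$ is drawn. Define

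$$
A_k=I+\sum_{i<k}\frac{\phi_i\phi_i^\top}{w_i},\qquad\eta_i(f)=f(s^i_{h+1})-P_hf(x_i),\qquad\zeta_k(f)=\sum_{i<k}\frac{\phi_i\,\eta_i(f)}{w_i}.
$$

**Lemma A.2.** *Fix $\gamma>0$, $\sigma^2\ge1/K$ and $D\ge d\iota$. Suppose $w_i\ge\gamma\|\phi_i\|_{A_i^{-1}}$ for all $i$. Let $\mathcal F$ be a fixed class of functions $\mathcal S\to[-2,2]$ with a $K^{-2}$-cover in supremum norm of size at most $\exp(D)$. With probability at least $1-\delta/(4H)$, for all $k\le K$ and $f\in\mathcal F$,*

$$
\mathbb V_hf(x_i)\le\sigma^2w_i\ \text{ for all }i<k\quad\Longrightarrow\quad\|\zeta_k(f)\|_{A_k^{-1}}\lesssim\sigma\sqrt D+D/\gamma+1 .
$$

*Proof.* We may take the cover to have values in $[-2,2]$. Let $\mathcal N$ be a $1/(2K)$-net of the Euclidean unit ball with at most $(5K)^d$ points. For $z\in\mathcal N$ and $f'$ in the cover, put

$$
X_i=\mathbf 1\{\|z\|_{A_i}\le2\}\ z^\top\phi_i\,\eta_i(f')/w_i .
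$$

Let $\mathcal H_i$ be the history just before $s^i_{h+1}$ is drawn. Then $\mathbb E[X_i|\mathcal H_i]=0$ and $|X_i|\le8/\gamma$. Set $\tau=\min\{\gamma/8,\sqrt D/\sigma\}$. Since $\exp(x)\le1+x+x^2$ for $|x|\le1$, the process $\exp(\tau\sum_iX_i-\tau^2\sum_i\mathbb E[X_i^2|\mathcal H_i])$ is a supermartingale. Also $D+d\log(5K)+\log(4H/\delta)\le4D$. By Ville's inequality and a union bound, with the stated probability,

$$
\sum_{i<k}X_i\le\tau\sum_{i<k}\mathbb E[X_i^2|\mathcal H_i]+4D/\tau\qquad\text{for all }k,z,f'. \tag{9}
$$

Now let $(k,f)$ satisfy the variance condition, and let $f'$ be a cover element within $K^{-2}$ of $f$. Then

$$
\|\zeta_k(f)-\zeta_k(f')\|_2\le2,\qquad\mathbb V_hf'(x_i)\le2\sigma^2w_i+2K^{-4}\le4\sigma^2w_i\quad(i<k).
$$

Write $\zeta=\zeta_k(f')$, which we may assume is nonzero, and $z_0=A_k^{-1}\zeta/\|\zeta\|_{A_k^{-1}}$. Since $I\preceq A_k\preceq K^2I$, we have $\|z_0\|_2\le1$, and some $z\in\mathcal N$ has $\|z-z_0\|_{A_k}\le1/2$. Thus $\|z\|_{A_k}\le2$ and $z^\top\zeta\ge\frac12\|\zeta\|_{A_k^{-1}}$.

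For this $z$, all indicators with $i<k$ equal one, because $A_i\preceq A_k$. The conditional variances in (9) sum to at most $4\sigma^2\|z\|_{A_k}^2\le16\sigma^2$. Hence $\frac12\|\zeta\|_{A_k^{-1}}\le16\tau\sigma^2+4D/\tau\le20\sigma\sqrt D+32D/\gamma$. ∎

#### A.1.3 Function classes

Each of $R_h^k,C_h^k,G_h^k$ has the form $\mathrm{clip}(\phi^\top\theta+m\|\phi\|_A)$, with $m=\alpha,-\beta,2\beta$ respectively and $0\preceq A\preceq I$. Their targets are bounded by $3$ and the weights are at least $1/K$, so $\|\theta\|_2\le3K^2$. Replacing $(\theta,A)$ by $(\theta',A')$ changes such a function by at most $\|\theta-\theta'\|_2+|m|\,\|A-A'\|_F^{1/2}$.

By (3) and $\lambda\le K$, the functions $Z,J,U,U^2,\Delta^2$ are $O(K)$-Lipschitz in these building blocks, in supremum norm. A $K^{-2}$-cover therefore costs $O(\iota\log\kappa)$ in log cardinality per real parameter.

The functions $Z_h^k$ and $J_h^k$ each involve at most two vectors and two matrices. The functions $U_h^k$ and $\Delta_h^k$ involve $O(dH\iota)$ vectors, a bounded number for each update. They involve only $O(d\iota)$ distinct matrices, namely the inverses of the successive stored copies at step $h$. Recording which matrix goes with each vector adds $O(dH\iota^2)$ to the log cardinality. These counts hold deterministically.

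Thus, for each $h$, we have three fixed classes obtained by letting the parameters range freely. We apply Lemma A.2 to them as follows, where all functions have index $h+1$.

| Class | Weights | $\gamma$ | $\sigma^2$ | $D$ |
|---|---|---|---|---|
| functions of the form $Z$ or $J$ | $u$ | $\beta$ | $6$ | $O(d^2\iota\log\kappa)$ |
| $U^*$ and $(U^*)^2$ | $v$ | $\rho\alpha$ | $8$ | $d\iota$ |
| functions of the form $U-U^*$, $U^2-(U^*)^2$ or $\Delta^2$ | $v$ | $\rho\alpha$ | $9/\rho$ | $O(\rho d\iota^2\log\kappa)$ |

The condition involving $\gamma$ holds because $u\ge b$, $v\ge\rho e$, and each stored copy is dominated by the current matrix. Also $9/\rho\ge1/K$, since $K\ge K_0$. All $3H$ conclusions hold together with probability at least $1-3\delta/4$. We work on this event.

#### A.1.4 Accuracy

We prove that every $(k,h)$ is accurate by induction, with $k$ increasing and, within an episode, $h$ decreasing. Only update episodes need an argument. By the induction hypothesis, Lemma A.1(c) holds at step $h+1$ for all $i\le j\le k$, and Lemma A.1(d) holds at $(i,h)$ for all $i<k$.

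Each of the six targets is a linear function of $\phi$ plus a function $f$ of the next state. Its conditional mean is $\phi^\top\theta$ with $\|\theta\|_2\le4\sqrt d$. The fitted coefficient minus $\theta$ equals $A_k^{-1}(\zeta_k(f)-\theta)$, where $A_k$ is $\Sigma_h^k$ or $\Lambda_h^k$. The error of the fit is therefore at most

$$
\big(\|\zeta_k(f)\|_{A_k^{-1}}+4\sqrt d\big)\,\|\phi\|_{A_k^{-1}}. \tag{10}
$$

*The $\Lambda$-fits.* For $f\in\{Z^k_{h+1},J^k_{h+1}\}$ and $i<k$, we have $0\le f\le\min\{2,3J^i_{h+1}\}$. Hence $\mathbb V_hf\le6P_hJ^i_{h+1}\le6u_h^i$. By Lemma A.2, the first factor in (10) is

$$
O\big(d\sqrt{\iota\log\kappa}+d^2\iota\log\kappa/\beta\big)=O\big(d\sqrt{\iota\log\kappa}\big).
$$

This is at most $\beta$ for large $\kappa$.

*The $\Sigma$-fits.* Omit the index $h+1$ and let $i<k$. Since $0\le U^i-U^*\le\Delta^i$,

$$
\mathbb V_hU^*\le2\mathbb V_hU^i+2P_h(\Delta^i)^2\le2v_h^i,\qquad\mathbb V_h(U^*)^2\le4\mathbb V_hU^*\le8v_h^i .
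$$

Each of $U^k-U^*$, $(U^k)^2-(U^*)^2$ and $(\Delta^k)^2$ lies between $0$ and $3\Delta^i$. Its variance is thus at most $9P_h(\Delta^i)^2\le9v_h^i/\rho$. Since $\zeta_k$ is linear in $f$, the last two rows of the table bound the first factor in (10), for $f\in\{U^k,(U^k)^2,(\Delta^k)^2\}$, by

$$
O\big(\sqrt{d\iota}+\iota\sqrt{d\log\kappa}+d\iota^2\log\kappa/\alpha\big)=O\big(\iota\sqrt{d\log\kappa}\big).
$$

This is at most $\alpha$ for large $\kappa$.

Replacing $A_k$ by its stored copy can only increase $\|\phi\|_{A_k^{-1}}$. Hence $(k,h)$ is accurate, which completes the induction. Lemma 5.4 now follows from parts (a), (b) and (d) of Lemma A.1. ∎

### A.2 Proof of Lemma 5.5

We use the elliptical potential argument of Abbasi-Yadkori et al. (2011). Let

$$
q_h^k=\|\phi_h^k\|^2_{(\Lambda_h^k)^{-1}}\big/u_h^k(x_h^k).
$$

Since $u_h^k\ge b_h^k$ and $\Lambda_h^k\succeq I$, we have $q_h^k\le1/\beta\le1$. Therefore

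$$
\sum_kq_h^k\le2\sum_k\log(1+q_h^k)=2\log\det\Lambda_h^{K+1}\le2d\log(1+K^2)\le4d\iota .
$$

Put $Y_k=H^{-1}\sum_hq_h^k\in[0,1]$. Because $\exp(-x)\le1-x/2$ on $[0,1]$, the process $\exp(\sum_k(\frac12\mathbb E_kY_k-Y_k))$ is a supermartingale. So, with probability at least $1-\delta/8$,

$$
\sum_k\mathbb E_kY_k\le2\sum_kY_k+2\log(8/\delta)\lesssim d\iota .
$$

The eigenvalues of $(\bar\Lambda_h^k)^{-1}\Lambda_h^k$ are at least one and have product at most two, so $\Lambda_h^k\preceq2\bar\Lambda_h^k$. At the visited pair, this gives $(b_h^k)^2/u_h^k\le2\beta^2q_h^k$. Thus

$$
\sum_k\mathbb E_k\sum_h(b_h^k)^2/u_h^k\lesssim\beta^2dH\iota\lesssim M_0/H .
$$

The same argument with $(\Sigma,v,e,\alpha)$ in place of $(\Lambda,u,b,\beta)$ bounds the other sum by $O(\alpha^2dH\iota)=O(d^2H\iota^3)$, with a further failure probability of $\delta/8$. ∎
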